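# Does the geometry of the supports matter in structured principal component analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector is to be estimated from $n$ samples of the spiked Wishart model with signal strength $\lambda$, and its support is known to lie in one of $M$ given sets of size at most $k$. Wang, Lou and Pananjady bounded the minimax risk of this problem in terms of how the sets overlap. We show that the overlaps enter only through the largest number $M_*$ of sets sharing a coordinate. Suppose $n\gg\log(2+\lambda)$. Above the threshold $n(\lambda-\log(1+\lambda))=2\log M$, the squared-error risk of every family has order $\min\{1,(1+\lambda)(k+\log M_*)/(n\lambda^2)\}$. When $k=o(\log M_*)$, we determine it up to a factor $1+o(1)$. For every such family, exhaustive search has asymptotically twice the minimax risk far above the threshold. A power step with a randomly perturbed projection removes this factor.

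## 1 Introduction

In high dimensions, a principal component can be estimated only if something is known about it in advance. Often this knowledge concerns its support, which may be a rooted subtree of a wavelet tree (Baraniuk et al., 2010) or a path in a graph (Asteris et al., 2015). Wang, Lou and Pananjady (2023), henceforth WLP, placed such examples in one model, where the support lies in a member of an arbitrary known family of sets.

Their Theorem 1 gives an upper bound for exhaustive search and a minimax lower bound. The lower bound needs the sets to be well spread in Hamming distance, and it weakens as they cluster. The two bounds can differ by an unbounded factor. This leaves a basic question open:

> *Which features of a family of supports determine how well the principal component can be estimated?*

It is natural to expect heavily overlapping families to be easier. We prove that, in the worst case over the signal, only the size and the number of the sets matter.

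### 1.1 Contributions and organization

Section 2 describes the model. Section 3 contains three results, none of which assumes that the sets are separated.

- Theorem 1 strengthens Theorem 1 of WLP to matching bounds. When $k=o(\log M_*)$, it also gives the exact asymptotic risk and the sharp threshold for nontrivial estimation.
- Theorem 2 shows that exhaustive search loses exactly a factor of two.
- Theorem 3 shows that one perturbed power step from a consistent starting point attains the optimal constant.

Section 4 treats examples. All proofs are in the appendix.

### 1.2 Related work

**Statistical limits of structured PCA.** Rates for ordinary sparsity are due to Vu and Lei (2012), Birnbaum et al. (2013) and Cai, Ma and Wu (2013). Besides WLP, the closest general result is that of Cai, Li and Ma (2021). They bound the risk below by local packing numbers and above by an entropy integral, and match the two up to constants in examples. The quantity $\lambda-\log(1+\lambda)$ appears in the exhaustive detection test of Perry et al. (2018).

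**Counting bounds and sharp constants.** For regression with a general family of supports, Abramovich and Grinshtein (2013) give bounds in terms of the number of supports that agree up to logarithmic factors. For ordinary sparsity, the sharp risk $2k\log(d/k)$ is known for normal means (Donoho et al., 1992) and, after scaling, for regression (Guo et al., 2024).

Our starting point was a result of Barvinok and Samorodnitsky (2007), who built on Talagrand (1994). They showed that, under suitable random coordinate weights with exponential tails, the largest weight in any large family of $k$-sets is close to the logarithm of its cardinality. We do not use their theorem, but we borrow their random weights in Theorem 3; see also Hazan and Jaakkola (2012).

**Sources of the techniques.** Our lower bound uses a shared coordinate, as WLP do. It deduces that estimation fails from near-linear growth of mutual information, as in the all-or-nothing results of Reeves et al. (2019) and Niles-Weed and Zadik (2020). Those papers control overlaps by a second moment calculation. We instead adapt the magnitudes of the signal to the family, in the spirit of power allocation for successive decoding (Joseph and Barron, 2014).

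The estimator behind Theorem 1 is a form of exponential weighting (Leung and Barron, 2006). Theorem 3 builds on the projected power method (Yuan and Zhang, 2013; WLP) and on the reduction to regression of Cai, Ma and Wu (2013).

## 2 Problem setting, background, and examples

For $u\in\mathbb R^d$, let $\mathsf P_u=\mathcal N(0,I+\lambda uu^\top)$, where $\lambda>0$. We observe $X\in\mathbb R^{n\times d}$ with independent rows from $\mathsf P_{v_*}$, and set $\widehat\Sigma=X^\top X/n$.

In the model of WLP, $v_*$ is a unit vector in a union of subspaces, each spanned by part of one orthonormal basis. In that basis the model reads as follows.

**Definition 1.** Let $\mathcal F$ be a family of $M$ distinct nonempty subsets of $[d]$, the largest of size $k\ge2$. Write $\mathbb R^S$ for the vectors supported in $S$. The signal $v_*$ is a unit vector in $\mathcal M=\bigcup_{S\in\mathcal F}\mathbb R^S$. Set
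$$M_*=\max_{i\in[d]}|\{S\in\mathcal F:i\in S\}|,\qquad H=\log M_*.$$

Note that $M_*\le M\le dM_*$. For unit vectors, our loss and worst-case risk are
$$\ell(u,v)=1-\langle u,v\rangle^2=\tfrac12\|uu^\top-vv^\top\|_F^2,\qquad \mathcal R(\hat v)=\sup_{v_*}\mathbb E\,\ell(\hat v,v_*).$$
The minimax risk $\mathcal R^*$ is the infimum of $\mathcal R(\hat v)$ over unit-vector estimators, which may be randomized.

### 2.1 Examples

In *path-sparse PCA*, a support consists of a source, a terminal, and one vertex from each of $p$ layers of size $(d-2)/p$. Thus $k=p+2$ and $M=M_*=((d-2)/p)^p$.

In *tree-sparse PCA*, the supports are the connected $k$-vertex subsets of a complete binary tree that contain the root. The Catalan bound gives $M=M_*\le4^k$.

### 2.2 Notation

Let $f(x)=x-\log(1+x)$ and $N=n\lambda^2/(1+\lambda)$. For $\rho\in[0,1]$ and $x\ge0$, define
$$\psi(\rho)=\frac{f(\lambda)-f(\lambda(1-\rho))}2=\frac12\int_{1-\rho}^1\frac{\lambda^2a}{1+\lambda a}\,da,\qquad r(x)=\psi^{-1}\big(\min\{x,\psi(1)\}\big).$$
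Put $\varphi(x)=\frac n2f(\max\{x,0\})$. For unit vectors $u$ and sets $S$, put
$$q(u)=u^\top\widehat\Sigma u-1,\qquad \Lambda(S)=\max_{u\in\mathbb R^S,\ \|u\|=1}\varphi(q(u)).$$

A maximum over an empty set is zero. The vector $y_S$ equals $y$ on $S$ and zero elsewhere, and $\Pi_{\mathcal M}$ is Euclidean projection onto $\mathcal M$. Constants $c,C>0$ are universal unless they carry a subscript. Asymptotic statements refer to arbitrary sequences of instances $(d,\mathcal F,\lambda,n)$.

## 3 General results

### 3.1 Fundamental limits of estimation

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

*(a) For every family, every $n\ge1$ and every $\lambda>0$,*
$$\mathcal R^*\ge c\min\Big\{1,\frac{k+H}N\Big\}.\tag{1}$$
*If $n\ge C_\varepsilon\log(2+\lambda)$, then*
$$\mathcal R^*\le C_\varepsilon\frac{k+H}N\quad\text{when }\log M\le(1-\varepsilon)n\psi(1),$$
*and $\mathcal R^*\ge c_\varepsilon$ when $\log M\ge(1+\varepsilon)n\psi(1)$.*

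*(b) Suppose $\log(2+\lambda)=o(n)$. If $k=o(H)$, and either $\log M\le(1-\varepsilon)n\psi(1)$ or $\log M=(1+o(1))H$, then*
$$\mathcal R^*=(1+o(1))\,r(H/n).\tag{2}$$
*If $k=o(\log M)$ and $\log M\ge(1+\varepsilon)n\psi(1)$, then $\mathcal R^*\to1$.*

Formula (2) simplifies in the regime
$$k=o(H),\qquad\log M=o(N),\qquad\log(2+\lambda)=o(n),\tag{3}$$
where it becomes
$$\mathcal R^*=(2+o(1))\,\frac{(1+\lambda)\log M_*}{n\lambda^2}.$$

For comparison, the square of the lower bound established in the proof of WLP's Theorem 1(b) has order
$$(1-\xi)\min\{1,\log(M_*/B_\xi)/N\}.$$
Here $B_\xi$ is the largest number of the $M_*$ sets within Hamming distance $2(1-\xi)k$ of one of them. They assume equal set sizes and $M_*/B_\xi\ge16$. Bound (1) removes both assumptions, the factor $1-\xi$ and the divisor $B_\xi$, and it adds the term $k$. Its square root also bounds their unsquared risk (Appendix A.4).

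The gain can be polynomial. For $\mathcal F=\{[k-1]\cup\{i\}:k\le i\le d\}$, their assumption forces $1-\xi<1/k$, so their bound is smaller than (1) by a factor of order at least $k$. In the other direction, their upper bound and concentration lemma give squared error of order $(1+\lambda)(k+\log M)/N$, with an extra factor $1+\lambda$.

Theorem 1 follows from two finite-sample statements.

**Proposition 1.** *Let $m>n$ be an integer. Suppose that (i) $h=\log(M_*/k)>0$, or (ii) $h=\log(M/k)\ge m\psi(1)$. Then*
$$\mathcal R^*\ge(1-\sqrt{2\eta})\,r(h/m),\qquad \eta=\frac m{m-n}\Big(\frac{4k}h+\sqrt{\frac{2k}h}+\frac2{\sqrt m}\Big).$$

The proof lists a random support in increasing order and gives each coordinate a magnitude determined by how unlikely it is, given the earlier ones. Predictable coordinates receive no mass, which is why overlaps do not help.

For the upper bound, draw $\hat S\in\mathcal F$ with probability proportional to $\exp\{(1-2\delta)\Lambda(S)\}$. Let $\hat v_\delta$ maximize $q$ over the unit vectors of $\mathbb R^{\hat S}$. This estimator does not use $\lambda$.

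**Proposition 2.** *Let $0<\delta\le1/100$, $n\ge64\delta^{-2}\log(2+\lambda)$ and $\log M\le(1-5\delta)n\psi(1)$. Then*
$$\mathcal R(\hat v_\delta)\le(1+C\sqrt\delta)\,r(H/n)+\frac{Ck}{\delta^4N}.$$

Sampling cannot be replaced by maximizing. Let $\hat v_{\mathsf{ES}}$ be the exhaustive search estimator of WLP, which maximizes $q$ over the unit vectors of $\mathcal M$.

**Theorem 2.** *Under (3), $\mathcal R(\hat v_{\mathsf{ES}})=(4+o(1))H/N$.*

### 3.2 A perturbed projected power step

Drawing $\hat S$ may be expensive. In regime (3), random coordinate weights do the same job with one projection.

**Algorithm 1.** The input is $\delta$ and a unit vector $\tilde v$.

1. Compute $y=\sqrt n\,(\widehat\Sigma-I)\tilde v\big/\sqrt{\tilde v^\top\widehat\Sigma\tilde v}$.
2. Draw independent standard exponential variables $\xi_1,\dots,\xi_d$.
3. Let $\hat S$ maximize $\sum_{i\in S}\big(y_i^2+\frac{2\xi_i}{1-\delta}\big)$ over $S\in\mathcal F$.
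4. Return $\hat v=y_{\hat S}/\|y_{\hat S}\|$.

Step 3 amounts to applying $\Pi_{\mathcal M}$ to the vector of square roots of the summands and reading off the support.

**Theorem 3.** *Let $\tilde v\in\mathcal M$ be a fixed unit vector with $\alpha=|\langle\tilde v,v_*\rangle|>0$. Suppose $0<\delta\le1/100$, $n\ge64\delta^{-2}\log(2+\lambda)$ and $\alpha^2N\ge48\log M$. Then Algorithm 1 satisfies*
$$\mathbb E\,\ell(\hat v,v_*)\le\frac{(2+C\delta)H+Ck/\delta^2}{\alpha^2N}.$$

The convergence theorem of WLP requires $\lambda>3$ and an initial correlation of at least $4/(1+\lambda)$. Theorem 3 needs neither. It does need the basis to be known and the starting point to be independent of the data, which their theorem does not.

### 3.3 Initialization method

Form a sample covariance $\widehat\Sigma^0$ from $\lceil\delta n\rceil$ of the samples. Following Johnstone and Lu (2009), inspect its diagonal, and let $j$ index the largest entry. Normalize $\Pi_{\mathcal M}((\widehat\Sigma^0-I)e_j)$ to obtain $\tilde v$, and run Algorithm 1 on the other samples.

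**Corollary 1.** *Fix $\lambda>0$, and suppose $k=o(H)$ and $k^2\log d=o(n)$. If $\delta\to0$ slowly enough, this estimator has worst-case risk $(1+o(1))\mathcal R^*$. It uses two projections and $O(nd)$ further operations.*

## 4 End-to-end analysis for specific examples

### 4.1 Path-sparse PCA

Suppose $d/p\to\infty$ and $\log(2+\lambda)=o(n)$. Then $k=o(H)$ and $M=M_*$, so Theorem 1(b) gives
$$\mathcal R^*=(1+o(1))\,r\Big(\frac pn\log\frac{d-2}p\Big).$$
The lower bound of WLP for this model needs $d\ge16p^2$ and does not identify the constant.

Projection takes time $O(d)$ here. For fixed $\lambda$ and $n\gg p^2\log d$, Corollary 1 therefore attains the exact asymptotic risk in time $O(nd)$.

### 4.2 Tree-sparse PCA

For $n\ge C\log(2+\lambda)$, we have
$$\mathcal R^*\asymp\min\{1,k/N\}.$$
If $\log M\le n\psi(1)/2$, this is Theorem 1(a). Otherwise $N\le Ck$, and (1) suffices. This removes the factor $\log k$ from the lower bound of WLP, as they conjectured. Only the elementary term $k$ in (1) is needed for that.

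## 5 Discussion

The common basis is essential. Arbitrary subspaces can be numerous and nearly identical, so their number cannot determine the risk.

Two cases remain open. We do not find the constant when $H=O(k)$, as for trees. We also do not describe the window $\log M=(1+o(1))n\psi(1)$ when $\log M$ and $H$ are not asymptotically equal. Finally, Corollary 1 improves the error of efficient estimation, but it does not lower the sample size of roughly $k^2$ that WLP's initialization needs.

## A Appendix

### A.1 Elementary facts

**Lemma 1.**

*(i) For $x>-1$, we have $f(x)\ge f(|x|)\ge x^2/(2+2|x|)$. For $x\ge0$ and $t\in[0,1]$, we have $t^2f(x)\le f(tx)\le tf(x)$. The function $\sqrt f$ is subadditive on $[0,\infty)$.*

*(ii) We have $N\rho/4\le\frac N2(\rho-\rho^2/2)\le n\psi(\rho)\le N\rho/2$. Hence $\min\{1,2h/N\}\le r(h/n)\le4h/N$, and $r(h/n)\sim2h/N$ when $h=o(N)$.*

*(iii) For $\eta\in[0,1]$, we have $r((1-\eta)x)\ge(1-\sqrt{2\eta})\,r(x)$.*

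*Proof.* Part (i) follows from convexity and the formula $f(x)=x^2\int_0^1t(1+tx)^{-1}dt$, which shows that $f(x)/x^2$ decreases. For (ii), the integrand defining $\psi$ lies between $a\lambda^2/(1+\lambda)$ and $\lambda^2/(1+\lambda)$.

For (iii), write $r(x)=\rho>0$ and $r((1-\eta)x)=(1-t)\rho$. Then $\psi(\rho)-\psi((1-t)\rho)\le\eta\psi(\rho)$. The same bounds on the integrand give $t\rho(1-\rho+t\rho/2)\le\eta\rho$. The bracket is at least $t/2$, so $t^2\le2\eta$. ∎

In particular, $\varphi(\delta\lambda)\ge\delta^2\varphi(\lambda)=\delta^2n\psi(1)\ge\delta^2N/4$ for $\delta\in[0,1]$.

The formula for Gaussian relative entropy gives, for all $u,v\in\mathbb R^d$,
$$\mathrm{KL}(\mathsf P_v\|\mathsf P_u)=\frac{f(\lambda\|v\|^2)-f(\lambda\|u\|^2)}2+\frac{\lambda^2(\|u\|^4-\langle u,v\rangle^2)}{2(1+\lambda\|u\|^2)}.\tag{4}$$
Chernoff's bound and Lemma 1(i) give, for $n'\le n$ and $x\ge0$,
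$$\mathbb P(|\chi^2_{n'}-n'|\ge nx)\le2e^{-\varphi(x)}.\tag{5}$$
Finally, for $a\ge0$, $x>0$ and $n\ge64\delta^{-2}\log(2+\lambda)$,
$$\min\{1,e^{a-x}\}\le\frac{1+a}x,\qquad e^{-\delta^2n/32}\le\frac{64}{\delta^2n\lambda}\le\frac{64}{\delta^2N}.\tag{6}$$

### A.2 Proof of Proposition 1

In case (i), take a coordinate $i_0$ lying in $M_*$ sets. Among these sets keep those of the most common size, and delete $i_0$ from each. In case (ii), keep the sets of the most common size in $\mathcal F$, and ignore $i_0$ below. Either way we obtain $K\ge e^h$ distinct sets of a common size $k'\le k$.

Put $\rho=r(h/m)$, which equals $1$ in case (ii). If $h>m\psi(1)$, replace $m$ by $\lfloor h/\psi(1)\rfloor$. This keeps $\rho=1$ and does not increase $\eta$. Now $\tau=m\psi(\rho)$ satisfies $h/2\le\tau\le\log K$.

**Step 1: the prior.** Let $J=\{s_1<\dots<s_{k'}\}$ be uniform among the $K$ sets. Let $h_j$ be minus the logarithm of the conditional probability of $s_j$ given $s_{<j}$. Then $\sum_jh_j=\log K$ for every $J$.

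Set $a_0=1-\rho$, and define $a_j\ge a_{j-1}$ by
$$f(\lambda a_j)-f(\lambda a_{j-1})=2\psi(\rho)\,h_j/\log K.$$
Summing over $j$ gives $a_{k'}=1$. Hence
$$v_*=v_0+\sum_j\sqrt{a_j-a_{j-1}}\,e_{s_j},\qquad v_0=\sqrt{1-\rho}\,e_{i_0},$$
is a unit vector in $\mathcal M$. Its entry at $s_j$ depends only on $s_1,\dots,s_j$.

**Step 2: $m$ samples carry almost $\tau$ units of information.** Let $X^m$ consist of $m$ samples from $\mathsf P_{v_*}$. We claim that
$$I(J;X^m)\ge\tau-2k-\sqrt{k\tau}-2\tau/\sqrt m.\tag{7}$$

Fix $j$ and $s_{<j}$, and let $u$ be the restriction of $v_*$ to $\{i_0,s_1,\dots,s_{j-1}\}$. Call $i$ a candidate if $p_i=\mathbb P(s_j=i\mid s_{<j})>0$. For each candidate, let $u^i$ extend $u$ by the entry that $i$ would receive, and put
$$w_i=p_i\frac{d\mathsf P_{u^i}^{\otimes m}}{d\mathsf P_u^{\otimes m}}(X^m),\qquad\pi_i=\frac{w_i}{1+w_i}\prod_{i'<i}\frac1{1+w_{i'}}.$$
The $\pi_i$ sum to at most one. By Gibbs' inequality, the conditional entropy satisfies
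$$\mathrm{Ent}(s_j\mid s_{<j},X^m)\le\mathbb E[-\log\pi_{s_j}]\le\mathbb E\log(1+1/w_{s_j})+\mathbb E\sum_{i<s_j}w_i.\tag{8}$$

Now condition on $J$. The variable $w_i$ depends only on columns $i_0,s_1,\dots,s_{j-1},i$. A candidate $i<s_j$ lies outside $J$, so these columns have the same law as under $\mathsf P_u$. Thus $\mathbb E[w_i\mid J]=p_i$, and the last term of (8) is at most $1$.

For $i=s_j$, these columns have the same law as under $\mathsf P_{u^i}$. Write $\log w_{s_j}=L-h_j$, where $L$ is the log-likelihood ratio. By (4), $L$ has mean $\mu_j=\tau h_j/\log K\le h_j$.

Let $1+x_l$ be the eigenvalues of the covariance of $\mathsf P_{u^i}$ relative to that of $\mathsf P_u$. Then $\mu_j=\frac m2\sum_lf(x_l)$ and $\operatorname{Var}L=\frac m2\sum_lx_l^2$. Lemma 1(i) implies $x^2\le4f(x)+4f(x)^2$, so $\operatorname{Var}L\le4\mu_j+8\mu_j^2/m$. Since $\mathbb E(\mu_j-L)_+\le\frac12\sqrt{\operatorname{Var}L}$,
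$$\mathbb E[\log(1+e^{h_j-L})\mid J]\le\log2+h_j-\mu_j+\sqrt{\mu_j}+2\mu_j/\sqrt m.$$
Sum (8) over $j$, using $\sum_j\mu_j=\tau$ and Cauchy–Schwarz. Subtracting the result from $\mathrm{Ent}(J)=\log K$ gives (7).

**Step 3: an accurate estimator would contradict (7).** Let $\hat v$ use the first $n$ samples and have Bayes risk $R$. Condition on its internal randomness in the mutual informations below.

Mutual information is at most the mean relative entropy to any reference law. Use $\mathsf P_{v_0}$ as the reference for each of the first $n$ samples. Given those samples, use $\mathsf P_u$ with $u=\sqrt{1-R}\,\hat v$ for each of the others.

The last term of (4) vanishes for $v_0$. It has mean zero for $u$, because $\mathbb E\langle u,v_*\rangle^2=(1-R)^2=\|u\|^4$. The chain rule therefore gives
$$I(J;X^m)\le n\psi(\rho)+(m-n)\psi(R).$$
Together with (7) and $\tau\ge h/2$, this yields $\psi(R)\ge(1-\eta)\psi(\rho)$. Lemma 1(iii) gives $R\ge(1-\sqrt{2\eta})\rho$, which is trivial if $\eta>1$. ∎

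### A.3 Proof of Proposition 2

We need two lemmas. For an orthogonal projection $P$ on $\mathbb R^n$ of rank $\nu\le k$, write $P^\perp=I-P$ and define
$$g_P(z)=\tfrac12\|Pz\|^2+\varphi\Big(\frac{\big|\|P^\perp z\|^2-(n-\nu)\big|}n\Big).$$

**Lemma 2.** *(a) Every unit vector $b$ satisfies $\varphi(q(b))\le g_P(Xb)$. If $w\perp b$ is a unit vector with $Xw$ in the range of $P$, then every unit $u\in\mathrm{span}(w,b)$ satisfies*
$$\varphi(q(u))\le\varphi(q(w))+g_P(Xb).$$

*(b) Fix $P$, and let $Z$ be a standard Gaussian matrix with $n$ rows and at most $k$ columns. Put $G=\max_{\|b\|=1}g_P(Zb)$. For $\delta\in(0,1)$,*
$$\mathbb Ee^{(1-\delta)G}\le e^\kappa,\qquad\kappa=3k\log(10/\delta).$$

*Proof.* (a) The first claim holds because $\varphi$ is nondecreasing and $(n/2)$-Lipschitz.

For the second, put $\sigma^2=\max\{\|Xw\|^2,n\}$, $x=\|PXb\|^2$ and $y=\max\{\|P^\perp Xb\|^2,n\}$. For $u=aw+sb$,
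$$\|Xu\|^2\le(|a|\sigma+|s|\sqrt x)^2+s^2y.$$
The right side is a quadratic form in $(|a|,|s|)$ with trace $\sigma^2+x+y$ and determinant $\sigma^2y$. Write its eigenvalues as $n(1+\mu_1)\ge n(1+\mu_2)$. Then
$$f(\mu_1)+f(\mu_2)=f(\sigma^2/n-1)+f(y/n-1)+x/n.$$
The claim follows from $q(u)\le\mu_1$ and $f(\mu_2)\ge0$.

(b) Fix $b$. The two terms of $g_P(Zb)$ are independent. The first is $\chi^2_\nu/2$, and by (5) the second exceeds $t$ with probability at most $2e^{-t}$. Hence
$$\mathbb Ee^{(1-\delta/2)g_P(Zb)}\le2(2/\delta)^{1+\nu/2}\le2(2/\delta)^k.$$

Put $A=Z^\top PZ$ and $B=(Z^\top P^\perp Z-(n-\nu)I)/n$. Then $\|A\|\le2G$ and $\varphi(\|B\|)\le G$. Take an $\epsilon$-net of the sphere with $\epsilon=\delta^2/64$ and at most $(3/\epsilon)^k$ points.

Moving $b$ to a nearest net point $b'$ changes the two quadratic forms by at most $2\epsilon\|A\|$ and $2\epsilon\|B\|$. By Lemma 1(i), the square root of each term of $g_P$ changes by at most $\sqrt{2\epsilon G}$. Thus
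$$\sqrt{g_P(Zb)}\le\sqrt{g_P(Zb')}+2\sqrt{\epsilon G}.$$
The maximum over the net is therefore at least $(1-\delta/2)G$. Summing over the net gives $\mathbb Ee^{(1-\delta)G}\le2(384/\delta^3)^k\le e^\kappa$. ∎

Let $\hat\lambda=q(v_*)$, and let $P_0$ be the projection onto $Xv_*$. For $b\perp v_*$,
$$|b^\top\widehat\Sigma v_*|=\|P_0Xb\|\sqrt{(1+\hat\lambda)/n}.\tag{9}$$

**Lemma 3.** *Let $\delta\le1/100$ and $|\hat\lambda-\lambda|\le\delta\lambda$. Let $u=av_*+sb$ be a unit vector, where $s\ge0$ and $b\perp v_*$ is a unit vector with $q(b)\le\delta\lambda$. Then*
$$(1-6\delta)\,n\psi(s^2)\le[\varphi(\hat\lambda)-\varphi(q(u))]_++(1+\delta)\sqrt N\,s\|P_0Xb\|.$$

*Proof.* By (9), $q(u)\le(1-s^2)\hat\lambda+\Delta$, where
$$\Delta=2s\|P_0Xb\|\sqrt{(1+\hat\lambda)/n}+\delta\lambda s^2.$$
Below $\hat\lambda$, the slope of $\varphi$ is at most $\varphi'(\hat\lambda)=n\hat\lambda/(2+2\hat\lambda)$. Therefore
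$$\varphi(\hat\lambda)-\varphi((1-s^2)\hat\lambda)\le[\varphi(\hat\lambda)-\varphi(q(u))]_++\varphi'(\hat\lambda)\Delta.$$
The integral formula for $\psi$ shows that the left side is at least $(1-\delta)^2n\psi(s^2)$. The last term is at most $(1+\delta)\sqrt N s\|P_0Xb\|+\delta Ns^2$. Finally, $Ns^2\le4n\psi(s^2)$. ∎

To prove the proposition, fix $v_*\in\mathbb R^{S_*}$ with $S_*\in\mathcal F$, and put $\beta=1-2\delta$.

**Step 1: the sampled set contains little noise.** Let $P$ project onto the span of the columns of $X$ indexed by $S_*$. The other columns are standard Gaussian and independent of these. Let $G(S)$ be the maximum of $g_P(Xb)$ over unit $b\in\mathbb R^{S\setminus S_*}$. Lemma 2(a) gives
$$\Lambda(S\cap S_*)\le\Lambda(S)\le\Lambda(S\cap S_*)+G(S).$$
Conditioning on the columns in $S_*$ and applying Lemma 2(b), we obtain
$$\mathbb Ee^{\delta G(\hat S)}\le\mathbb E\,\frac{\sum_Se^{\beta\Lambda(S\cap S_*)}e^{(1-\delta)G(S)}}{\sum_Se^{\beta\Lambda(S\cap S_*)}}\le e^\kappa.$$
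So $\mathbb EG(\hat S)\le\kappa/\delta$, whatever the value of $M$.

Let $G_0$ be the maximum of $g_{P_0}(Xw)$ over unit $w\in\mathbb R^{S_*}\cap v_*^\perp$. The restriction of $X$ to $v_*^\perp$ is standard Gaussian and independent of $Xv_*$, so Lemma 2(b) gives $\mathbb EG_0\le Ck$. Thus $\Gamma=G_0+G(\hat S)$ has mean at most $Ck/\delta^2$.

Split any unit $b\in\mathbb R^{\hat S\cup S_*}\cap v_*^\perp$ into its parts on and off $S_*$. The range of $P_0$ lies in that of $P$, so Lemma 2(a) and Cauchy–Schwarz give
$$\varphi(q(b))\le\Gamma,\qquad\|P_0Xb\|^2\le2\Gamma.\tag{10}$$

**Step 2: the sampled set has a high score.** Define
$$D=[\Lambda(S_*)-\Lambda(\hat S)-H/\beta]_+\,\mathbf 1\{\hat S\cap S_*\ne\emptyset\}.$$
At most $kM_*$ sets meet $S_*$, and
$$\mathbb P(\hat S=S\mid X)\le e^{\beta(\Lambda(S)-\Lambda(S_*))}.\tag{11}$$
Hence $\mathbb Ee^{\beta D}\le1+k$, and $\mathbb ED\le2k$.

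**Step 3: three exceptional events.** First, $n(1+\hat\lambda)/(1+\lambda)\sim\chi_n^2$. By (5),
$$\mathbb P(|\hat\lambda-\lambda|>\delta\lambda)\le2e^{-\delta^2N/(8+8\lambda)}\le C/(\delta^2N).\tag{12}$$
The last step is immediate for $\lambda\le1$ and follows from (6) for $\lambda>1$.

Second, Markov's inequality gives $\mathbb P(\Gamma>\varphi(\delta\lambda))\le Ck/(\delta^4N)$.

Third, consider the event that $|\hat\lambda-\lambda|\le\delta\lambda$ and $\hat S\cap S_*=\emptyset$. Its first condition implies $\beta\Lambda(S_*)\ge(1-4\delta)n\psi(1)$. Sets disjoint from $S_*$ have $\Lambda(S)\le G(S)$. By (11), Lemma 2(b) and (6), the event has probability at most
$$\min\{1,Me^{\kappa-(1-4\delta)n\psi(1)}\}\le\min\{1,e^{\kappa-\delta N/4}\}\le Ck/(\delta^2N).$$

**Step 4: conclusion.** Outside these events, apply Lemma 3 to $u=\hat v_\delta$, with $s^2=\ell(\hat v_\delta,v_*)$. By (10), its hypothesis holds, and its last term is at most $\delta Ns^2+\Gamma/\delta$. Its bracket is at most $H/\beta+D$. Hence
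$$(1-10\delta)\,n\psi(s^2)\le H/\beta+Y,\qquad Y=D+\Gamma/\delta,\qquad\mathbb EY\le Ck/\delta^3.$$
If $Y\le\delta H$, then $n\psi(s^2)\le H/(1-13\delta)$, and Lemma 1(iii) gives $s^2\le(1+C\sqrt\delta)r(H/n)$. Otherwise Lemma 1(ii) gives $s^2\le CY/(\delta N)$. Take expectations and add the probabilities from Step 3. ∎

### A.4 Proof of Theorem 1

**The bound (1).** We first use Assouad's argument within one set of size $k$. Let $e$ be a basis vector in that set, and put $\rho=\frac14\min\{1,(k-1)/N\}$. For sign vectors $\sigma$ on the other $k-1$ coordinates, let
$$v^\sigma=\sqrt{1-\rho}\,e+\sqrt{\rho/(k-1)}\,\sigma.$$
At Hamming distance $t$, the loss between two such vectors lies between $2\rho t/(k-1)$ and $4\rho t/(k-1)$. By (4), the samples under neighboring signs have relative entropy at most $1/2$, and so total variation at most $1/2$.

Under the uniform prior, every estimator of $\sigma$ therefore makes at least $(k-1)/4$ errors on average. Rounding $\hat v$ to the nearest $v^\sigma$ multiplies the loss by at most four, because $\sqrt\ell$ satisfies the triangle inequality. Hence the Bayes risk is at least $\rho/8$.

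This proves (1) when $H\le C_0k$, for any fixed integer $C_0$. When $H>C_0k$, use Proposition 1(i) with $m=C_0n$. For $C_0$ large enough, $h\ge H/2$ and $\eta\le1/8$, and Lemma 1(ii) gives (1).

Both priors satisfy $\ell(v_*,e)=\rho$ for a fixed basis vector $e$, and both have Bayes risk at least $\rho/8$. Replace $\hat v$ by $e$ whenever $\ell(\hat v,e)>4\rho$. This never increases the loss and caps it at $9\rho$. So every estimator has $\mathbb E\sqrt{\ell(\hat v,v_*)}\ge\sqrt\rho/24$, which is the unsquared form of (1).

**The upper bound in (a).** Use Proposition 2 with $\delta=\min\{\varepsilon/5,1/100\}$, together with $r(H/n)\le4H/N$.

**The case $\log M\ge(1+\varepsilon)n\psi(1)$.** Take $m=\lceil(1+\varepsilon/4)n\rceil$. If $n$ and $(\log M)/k$ exceed a constant depending on $\varepsilon$, Proposition 1(ii) applies with $\eta\le1/8$. If both tend to infinity, then $\eta\to0$. If instead $\log M\le C_\varepsilon k$, then $N\le4C_\varepsilon k$ and (1) applies. This proves the last claims of (a) and (b).

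**Formula (2).** Fix a small $\delta\le\varepsilon/5$. Proposition 1(i) with $m=\lceil(1+\delta)n\rceil$ has $\eta\to0$, and eventually $h/m\ge(1-2\delta)H/n$. By Lemma 1(iii),
$$\liminf\mathcal R^*/r(H/n)\ge1-2\sqrt\delta.$$

On instances with $\log M\le(1-5\delta)n\psi(1)$, we have $H\le N/2$, and so $r(H/n)\ge2H/N$. Proposition 2 then gives $\mathcal R^*\le(1+C\sqrt\delta+o(1))r(H/n)$.

Other instances arise only under the hypothesis $\log M\sim H$. On those, Lemma 1(iii) eventually gives $r(H/n)\ge1-\sqrt{12\delta}$, while $\mathcal R^*\le1$. Let $\delta\to0$. ∎

### A.5 Proof of Theorem 2

Fix a sufficiently small $\delta$, and keep the notation of Appendix A.3. Write $\hat v=\hat v_{\mathsf{ES}}\in\mathbb R^{\hat S}$ with $\hat S\in\mathcal F$. Let $G_1$ be the maximum of $G(S)$ over sets meeting $S_*$. By Lemma 2(b), eventually
$$\mathbb EG_1\le\frac{\log(kM_*)+\kappa}{1-\delta}\le(1+2\delta)H.$$

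Let $\mathcal E$ be the event on which all of the following hold:

- $|\hat\lambda-\lambda|\le\delta\lambda$;
- $G_0+G_1\le\delta^3N$;
- $|q(b)|\le\delta\lambda$ for every $S\in\mathcal F$ and every unit $b\in\mathbb R^{S\cup S_*}\cap v_*^\perp$.

Apply (12), Lemma 2(b), and (5) on $1/4$-nets, respectively. Uniformly in $v_*$,
$$\mathbb P(\mathcal E^c)\le\frac C{\delta^2N}+(M+1)e^{\kappa-\delta^3N/4}+2M9^{2k}e^{-\delta^2N/16}=o(H/N).$$

**Upper bound.** Work on $\mathcal E$. Since $q(\hat v)\ge\hat\lambda>\delta\lambda$, the set $\hat S$ meets $S_*$. Write $\hat v=av_*+sb$ as in Lemma 3, and write $\hat v_{\hat S\setminus S_*}=s'b'$ with $b'$ a unit vector and $s'\ge0$. Then
$$s\|P_0Xb\|\le s\sqrt{2G_0}+s'\sqrt{2G_1}.$$

If $s'>0$, pair the eigenvector equation for $\hat v$ on $\hat S$ with $b'$. Using (9),
$$q(\hat v)s'=a\,b'^\top\widehat\Sigma v_*+s\,b'^\top(\widehat\Sigma-I)b\le\sqrt{2G_1(1+\hat\lambda)/n}+\delta\lambda s.$$
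Thus $(1-\delta)s'\le\sqrt{2G_1/N}+\delta s$.

Insert these bounds in Lemma 3, whose bracket vanishes. Young's inequality and $Ns^2\le4n\psi(s^2)$ give
$$(1-C\delta)\,n\psi(s^2)\le2G_1+CG_0/\delta.$$
In particular $s^2\le C\delta^2$. Lemma 1(ii) now yields $Ns^2\le(4+C\delta)G_1+CG_0/\delta$. Taking expectations gives $\mathcal R(\hat v)\le(4+C\delta+o(1))H/N$.

**Lower bound.** Use the prior of Proposition 1(i) with $m=\lceil(1+\delta)n\rceil$. Write $e=e_{i_0}$ and $v_*=\sqrt{1-\rho}\,e+\theta$. Here $\rho\sim2H/((1+\delta)N)\to0$, and every estimator has Bayes risk at least $(1-o(1))\rho$.

Write $\hat v=\hat ae+\hat\theta$ with $\hat\theta\perp e$, and put $x=2\hat a\sqrt{1-\rho}\,\langle\hat\theta,\theta\rangle$. Let $u$ be the normalization of $e+\delta\hat a\hat\theta$. Expanding the inner products gives
$$\ell(\hat v,v_*)\ge\rho+(1-2\rho)\|\hat\theta\|^2-x,\qquad\ell(u,v_*)\le\rho-\delta x+\delta^2\|\hat\theta\|^2.$$
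Since $u$ is an estimator, $\mathbb Ex\le\delta\,\mathbb E\|\hat\theta\|^2+o(\rho)$. Hence
$$\mathbb E\,\ell(\hat v,v_*)\ge(1-o(1))\rho+(1-2\delta)\,\mathbb E\|\hat\theta\|^2.\tag{13}$$

It remains to bound $\|\hat\theta\|$ from below. On $\mathcal E$ we have $s^2\le C\delta^2$, so eventually $\hat a\ne0$ and $i_0\in\hat S$. By (9), on $\mathcal E$ the values of $q$ on unit vectors of $\mathbb R^{\hat S}$ lie in $[-2\delta\lambda,(1+3\delta)\lambda]$. Decomposing $e$ along the eigenvector $\hat v$ therefore gives
$$q(v_*)-q(e)\le q(\hat v)-q(e)\le(1+5\delta)\lambda\|\hat\theta\|^2.$$

Given $v_*$, the left side is an average of $n$ independent copies of $\langle z,v_*-e\rangle\langle z,v_*+e\rangle$ with $z\sim\mathsf P_{v_*}$. Its mean is $\lambda\rho$. Its variance is at most $8(1+\lambda)(2\rho+\lambda\rho^2)/n$, which is $o(\lambda^2\rho^2)$ because $N\rho$ and $n$ tend to infinity.

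So $\|\hat\theta\|^2\ge(1-C\delta)\rho$ with probability tending to one. By (13), $\mathcal R(\hat v)\ge(4-C\delta-o(1))H/N$. Let $\delta\to0$. ∎

### A.6 Proof of Theorem 3

**Step 1: the law of $y$.** Assume $\langle\tilde v,v_*\rangle=\alpha$, changing the sign of $v_*$ if needed. Put $v_\perp=v_*-\alpha\tilde v$ and $\sigma^2=1+\lambda\alpha^2$. With $t=X\tilde v$, we have $y=(X^\top t-n\tilde v)/\|t\|$.

Given $t$, the part of row $i$ orthogonal to $\tilde v$ is Gaussian. Its mean is $t_i\lambda\alpha v_\perp/\sigma^2$, and its covariance is $I-\tilde v\tilde v^\top+\lambda v_\perp v_\perp^\top/\sigma^2$. We may therefore write $y=Av_*+z+B\tilde v$, where
$$A=\frac{\lambda\alpha\chi+\sqrt\lambda\,\omega}\sigma,\qquad B=\frac{\chi-n/\chi-\alpha\sqrt\lambda\,\omega}\sigma-\langle z,\tilde v\rangle.$$
Here $\chi=\|t\|/\sigma$, $\omega\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I)$ are independent, and $\chi^2\sim\chi^2_n$. Since $\mathbb E(\chi-n/\chi)^2=2n/(n-2)$, we have $\mathbb EB^2\le8$.

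**Step 2: a deterministic inequality.** Put
$$\xi(S)=\sum_{i\in S}\xi_i,\qquad \Xi=\frac{2\xi(\hat S)}{1-\delta},\qquad W=\|(y-Av_*)_{\hat S\cup S_*}\|^2.$$
Comparing $\hat S$ with $S_*$ gives $\|y_{S_*\setminus\hat S}\|^2\le W+\Xi$. Hence $\|A(v_*)_{S_*\setminus\hat S}\|\le\sqrt\Xi+2\sqrt W$, and
$$A^2\ell(\hat v,v_*)\le\|y_{\hat S}-Av_*\|^2\le(\sqrt\Xi+3\sqrt W)^2\le(1+\delta)\Xi+18W/\delta.\tag{14}$$

**Step 3: the selected noise is small.** Take $i$ outside $S_*\cup\mathrm{supp}(\tilde v)$. Then $y_i=z_i$, and no other entry of $y$ depends on $z_i$. Condition on all variables except $z_i$ and $\xi_i$.

Up to a null event, $i\in\hat S$ exactly when $z_i^2+2\xi_i/(1-\delta)$ exceeds some threshold $a\in[-\infty,\infty]$. Given $z_i$, this has probability
$$e^{(1-\delta)z_i^2/2}\,\min\{e^{-(1-\delta)z_i^2/2},\,e^{-(1-\delta)a/2}\}.$$
The first factor tilts $\mathcal N(0,1)$ to $\mathcal N(0,1/\delta)$, and the second is nonincreasing in $z_i^2$. Chebyshev's association inequality gives
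$$\mathbb E[z_i^2\mathbf 1\{i\in\hat S\}]\le\mathbb P(i\in\hat S)/\delta.$$
Sum over $i$, and add the contributions of $B$ and of the at most $2k$ excluded coordinates. This gives $\mathbb EW\le Ck/\delta$.

**Step 4: conclusion.** Consider the event
$$\chi\ge(1-\delta)\sqrt n,\qquad|\omega|\le\delta\alpha\sqrt{n\lambda},\qquad\max_S\xi(S)\le\alpha^2N/12.$$
Its three conditions fail with probabilities at most $2e^{-n\delta^2/8}$, $1/(\delta^2\alpha^2n\lambda)$ and $\min\{1,M2^ke^{-\alpha^2N/24}\}$. By (6), their sum is at most $Ck/(\delta^2\alpha^2N)$.

On this event, $A^2\ge(1-4\delta)\alpha^2N$ and $(1+\delta)\Xi\le A^2/2$. If $\hat S$ misses $S_*$, the loss equals one, and (14) gives $A^2\le36W/\delta$. So, whether or not $\hat S$ meets $S_*$,
$$A^2\ell(\hat v,v_*)\le\frac{2(1+\delta)}{1-\delta}\max_{S:\,S\cap S_*\ne\emptyset}\xi(S)+\frac{36W}\delta.$$
Since $\mathbb Ee^{(1-\delta)\xi(S)}\le\delta^{-k}$, the maximum has mean at most $(\log(kM_*)+k\log(1/\delta))/(1-\delta)$. Taking expectations proves the theorem. ∎

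### A.7 Proof of Corollary 1

Fix $\delta\le1/100$. By Bernstein's inequality, every entry of $\widehat\Sigma^0$ is within $\delta\lambda/k$ of its mean, except with probability at most $2d^2e^{-c_\lambda\delta^3n/k^2}=o(1/n)$.

On that event, the chosen index satisfies $(v_*)_j^2\ge1/(2k)$. The vector $(\widehat\Sigma^0-I)e_j$ equals $\lambda(v_*)_jv_*$ up to entrywise error $\delta\lambda/k$. The first two inequalities in (14), with $\Xi=0$ and $W\le2\delta^2\lambda^2/k$, give $\ell(\tilde v,v_*)\le36\delta^2$.

Now apply Theorem 3 to the remaining samples, conditionally on $\tilde v$. Its hypotheses eventually hold, because $\log M\le k\log d=o(N)$. The worst-case risk is at most $(2+C\delta+o(1))H/N$. Let $\delta\to0$ slowly and compare with Theorem 1(b). ∎
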